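# Load Balancing in Bipartite Expanders: Buffer-Free Bounds and Second-Order Optimality on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data locality restricts the servers to which a job can be sent. We model this restriction by a bipartite graph between $L$ job types and $N$ servers, with Poisson arrivals and exponential service at heterogeneous rates of bounded ratio. Weng, Zhou and Srikant proved that Join-the-Fastest-of-the-Shortest-Queues (JFSQ) and Join-the-Fastest-of-the-Idle-Queues (JFIQ) asymptotically minimize the mean response time on well-connected graphs, for small buffers and loads below the Halfin–Whitt regime. We sharpen their finite-system bound. We then measure the expansion of the graph by a parameter $\kappa\ge 1/N$ and show that JFSQ is asymptotically optimal at any non-vanishing load $\rho$ with $\kappa=o(1-\rho)$, for arbitrary and even infinite buffers. For any arrival rates, a random graph with at most $d(N+L)$ edges has $\kappa\le 14/d$ with high probability. Hence $d(1-\rho)\to\infty$ suffices, while every lossless policy needs a traffic-weighted degree of order at least $1/(1-\rho)$. Finally, consider this random graph at a fixed generic load, with $1\ll d\ll N$ and no job type carrying more than a $1/N$ share of the traffic. We show that the excess number of jobs per server under JFSQ is $(\Gamma+o(1))/d$ for an explicit $\Gamma$, and that no lossless policy achieves a smaller constant.

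## 1 Introduction

A request to a cloud service can usually run only on machines that hold the right data or trained model. These machines also differ in speed. A dispatcher must therefore avoid queueing and keep the fast machines occupied while seeing only a small part of the system. Every additional option costs storage, so it matters how much connectivity is needed.

Weng, Zhou and Srikant [1] studied this problem on a bipartite graph whose left nodes, called ports, are job types and whose right nodes are servers. They showed that JFSQ and JFIQ approach a universal lower bound on the mean response time when the graph is well connected.

Their theorem has three limitations. The buffer size must be $O((\epsilon^2N/\ln N)^{1/5})$, where $\epsilon$ is the target accuracy, although the lower bound concerns infinite buffers. The spare capacity per server must be at least of order $\sqrt{\ln N/N}$. And when some server types should stay unused, the error bound is at best of order $N^{-1/3}$. They also left open whether the degrees of their random graphs are necessary. This leads to the following question.

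*How far from optimal are these policies on a sparse graph, and could any other policy do better?*

### 1.1 Main Contribution

Throughout, the ratio of the largest to the smallest service rate is bounded.

First, we strengthen the main bound of [1]. Under a weaker form of its graph condition, Theorem 1 holds for every $N$ and every finite buffer. Under the hypotheses of [1], it reduces the whole error to $O(\epsilon)$. Under an expansion condition with parameter $\kappa$, Theorem 2 removes the buffer size from the bound for JFSQ. It gives asymptotic optimality with infinite buffers at non-vanishing loads whenever $\kappa=o(1-\rho)$, which allows any load with $N(1-\rho)\to\infty$.

Second, we determine the order of connectivity needed. For constant buffers and $L\ge N$, the constructions in [1] use average degree $\omega((1-\rho)^{-2})$, or $\omega(\frac1{1-\rho}\ln\frac1{1-\rho})$ for equal port rates. Neither is necessary for asymptotic optimality. Average degree $\omega(\frac1{1-\rho})$ suffices for arbitrary port rates (Theorem 3). For equal port rates, every lossless policy on every graph needs average degree $\Omega(\frac1{1-\rho})$ (Proposition 1).

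Third, we compute the exact $1/d$ term of the mean response time on random graphs of degree $d$ (Theorem 4). Here $1\ll d\ll N$, the load is fixed and generic, and no port carries more than a $1/N$ share of the traffic. No lossless policy has a smaller such term than JFSQ.

The main tool is one Lyapunov function that interpolates between the number of jobs and the number of waiting jobs. For the exact constant, we also show that the idle set nearly contains a random set that is independent of the graph.

### 1.2 Related Work

For identical servers without locality constraints, Liu and Ying proved zero waiting with finite buffers below and above the Halfin–Whitt regime [3, 4]. They also identified the scale $1/(1-\rho)$ for the number of freshly sampled servers in power-of-$d$ routing [5].

For heterogeneous servers on the complete graph, JFSQ is optimal on the fluid scale [6] and in the Halfin–Whitt regime [7, 8]. The closest finite-system result is due to Liu and Ying [9]. At load $1-N^{-\alpha}$, with buffer size $b$ and a bounded speed ratio, they bound the waiting time by $O(N^{-\alpha}+bN^{\alpha-1})$ for $\alpha<1/2$ and by $O(bN^{\alpha-1}\ln N)$ for $1/2\le\alpha<1$. Their analysis also permits some growth of the speed ratio. For a bounded ratio, the complete-graph case of Theorem 2 gives $O(N^{\alpha-1})$ for all $b\le\infty$.

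With locality constraints, stability is governed by a Hall-type condition [15, 16]. Conditions under which identical servers behave as in the fully connected system appear in [10, 11]. Heterogeneous systems are treated in the large-system limit, for other policies, in [12, 13]. Goldsztajn and Ferragut [14] show that degrees must diverge for shortest-queue routing to match the fully connected system. Tsitsiklis and Xu [17] use expanders in a model where jobs wait at the ports. To our knowledge, [1] has remained the best finite-system bound for JFSQ and JFIQ on sparse graphs.

Our proofs use the drift method of Eryilmaz and Srikant [2], including their idea of controlling deviations from the average queue length. From [3, 4] we take the truncated quadratic test function and the principle that many idle servers and many waiting jobs rarely coexist. From [1] we take the separate treatment of the fastest servers and the choice of degrees proportional to arrival rates. Union bounds over server sets are used as in [1, 10]. The parameter $\kappa$ is modeled on Tanner's inequality [18].

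## 2 Model

We use the model of [1]. A bipartite graph $G$ joins $L$ ports to a set $\mathcal R$ of $N$ servers, and every port has a neighbor. Port $\ell$ receives a Poisson stream of rate $\lambda_\ell>0$, and $\lambda_\Sigma=\sum_\ell\lambda_\ell=N\lambda$. Each job is sent on arrival to a neighbor of its port. A server works in order of arrival and holds at most $b\in\{1,2,\dots,\infty\}$ jobs. A job sent to a full server is lost.

Service times are independent and exponential, with rate $\mu_k$ at a server of type $k$, where $\mu_1>\dots>\mu_M$. We choose the time unit so that $\mu_M=1$, and write $\tau=\mu_1$. The number of types may be as large as $N$. Let $\mu(r)$ be the rate of server $r$, and $\mu(S)$ the total rate of a set $S$.

Let $\mathcal R_k$ be the set of servers of types at most $k$, with $\mathcal R_0=\emptyset$, and put $c_k=\mu(\mathcal R_k)/N$. The load is $\rho=\lambda/c_M<1$. Let $K$ be the least $k$ with $c_k>\lambda$, and define
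$$\gamma=\lambda-c_{K-1},\qquad \delta=c_K-\lambda,\qquad \sigma=c_M-\lambda,\qquad \gamma_*=\min_{1\le k\le M}|c_k-\lambda| .$$
Note that $1-\rho\le\sigma\le\tau(1-\rho)$. We call the load *generic* if $\gamma_*>0$. For $I\subseteq\mathcal R$, let $D(I)$ be the total arrival rate of the ports with no neighbor in $I$.

JFSQ chooses a fastest server among the neighbors with the shortest queue. JFIQ chooses a fastest idle neighbor if there is one, and a random neighbor otherwise. Remaining ties are broken uniformly at random.

For lower bounds, a *lossless policy* is any non-anticipating routing rule for $b=\infty$ that does not observe service requirements and has a stationary regime with finite mean queue lengths.

### 2.1 State Representation

Let $Q_r$ be the number of jobs at server $r$. For each $k$ we use the following functions of the state:

- $I_k$ is the set of idle servers in $\mathcal R_k$, and $X_k=|I_k|$.
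- $Y_k=\sum_{r\in\mathcal R_k}(Q_r-1)^+$ is the number of jobs waiting in $\mathcal R_k$.
- $W_k=\mu(\{r\in\mathcal R_k:Q_r\ge2\})$ is the rate at which $Y_k$ decreases.
- $U_k=Nc_k-\mu(I_k)-W_k$ is the rate at which $X_k$ increases.
- $F_k$ is the rate of arrivals that are lost or sent outside $\mathcal R_k$.

We also write $S_i=\{r:Q_r\ge i\}$. The rate at which server $r$ accepts jobs in the current state is $a_r$, and the total arrival rate of the ports adjacent to $r$ is $\Lambda_r$.

Under both policies, a job whose port has a neighbor in $I_k$ joins $I_k$. Hence $X_k$ decreases at rate exactly $\lambda_\Sigma-D(I_k)$, and $F_k\le D(I_k)$. Balancing the upward and downward jumps of $X_k$ and of $Y_k$ gives
$$\mathbb E U_k=\lambda_\Sigma-\mathbb E D(I_k),\qquad \mathbb E W_k\le \mathbb E D(I_k).\tag{1}$$

**Notation.** Expectations are taken in steady state for a given graph, unless stated otherwise. The blocking probability is $p_{\mathcal B}$, and $1/0=\infty$. The generator is $\mathcal G$. The total jump rate is at most $2\tau N$, so $\mathbb E\,\mathcal Gf=0$ for every integrable $f$. For JFSQ with $b=\infty$, Lemma 5 supplies the integrability we need.

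## 3 Main Results

### 3.1 Upper Bounds on the Mean Number of Jobs

Put
$$C^*=\frac{|\mathcal R_{K-1}|}N+\frac{\gamma}{\mu_K},\qquad \mathrm{Gap}=\frac1N\,\mathbb E\sum_rQ_r-C^* .$$
Every lossless policy has $\mathrm{Gap}\ge0$ [1, Proposition 1]; see also Lemma 1. By Little's law, accepted jobs have mean response time
$$\frac{C^*+\mathrm{Gap}}{\lambda(1-p_{\mathcal B})}.\tag{2}$$

**Assumption 1 (Well Connectedness).** There are $p_1,p_2>0$ and $\tilde d\ge0$ with $(\mu_1-\mu_K)p_1+\mu_Kp_2\le2\delta/3$ such that $D(I)\le N\tilde d$ in each of the following cases:

- $I\subseteq\mathcal R_{K-1}$ and $|I|\ge Np_1$;
- $I\subseteq\mathcal R_K$ and $|I|\ge Np_2$.

**Theorem 1.** *Under Assumption 1, for every $N$ and every finite $b$, both JFSQ and JFIQ satisfy*
$$\mathrm{Gap}\le\tau\Big(p_1+\tilde d+\min\Big\{\frac{\tau}{\gamma N},\sqrt{\frac\tau N}\Big\}\Big)+11b\Big(\tilde d+\frac{6\tau^2}{\delta N}\Big),\qquad p_{\mathcal B}\le\frac{\tilde d}\lambda+\frac{6\tau}{\delta N}.$$

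**Remark 1.** The hypotheses of [1, Theorem 1] imply Assumption 1. They use $\hat\beta=\delta|\mathcal R_K|/\mu(\mathcal R_K)\le\delta/\mu_K$, together with
$$\epsilon\le\hat\beta/4,\qquad b^2\ge36\mu_1/\mu_K,\qquad p_1=\epsilon/(6b^2),\qquad p_2=\hat\beta/2 .$$
Thus $\mu_1p_1+\mu_Kp_2\le\delta/864+\delta/2$. We take $\tilde d$ to be the larger of their two rate parameters, which is at most $\epsilon\mu_K/(2b)$. Their buffer condition gives $b\le\epsilon^2N$, so Theorem 1 yields $\mathrm{Gap}=O(\epsilon)$. For $K<M$, their bound is
$$O\Big(\epsilon+\sqrt{b\ln N/N}+b^2(\hat\beta\epsilon N)^{-1/2}\Big).$$
On the complete graph, with fixed $b$ and a fixed generic load, the rate improves from $N^{-1/3}$ to $N^{-1}$. We do not revisit their auxiliary concentration estimate for the first $K$ types.

Assumption 1 allows a few ports to overload a few servers, so it does not ensure stability when $b=\infty$. To remove $b$, we use a parameter that constrains sets of every size.

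**Definition 1 (Expansion).** Let $\kappa$ be the smallest number, at least $1/N$, such that
$$|I|\,D(I)\le\kappa\lambda_\Sigma\,(N-|I|)\qquad\text{for all }I\subseteq\mathcal R.\tag{3}$$

This parameter does not depend on the service rates or the buffer size, and it is unchanged when all arrival rates are scaled by a common factor. The complete graph has $\kappa=1/N$.

For another example, suppose $G$ is $d$-regular on both sides, the port rates are equal, and the biadjacency matrix has second singular value at most $sd$. Apply this matrix to $\mathbf 1_I-x\mathbf 1$, where $x=|I|/N$. Each port that misses $I$ gives an entry $-xd$, so $x^2D(I)/\lambda_\Sigma\le s^2x(1-x)$. This is Tanner's argument, and it gives $\kappa\le\max\{s^2,1/N\}$. In particular, bipartite Ramanujan graphs have $\kappa\le4/d$.

**Theorem 2.** *There is a constant $C_\tau$, depending only on $\tau$, such that the following hold.*

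*(i) For every finite $b$, both JFSQ and JFIQ satisfy*
$$\mathrm{Gap}\le C_\tau\Big(\min\Big\{\sqrt\kappa,\frac\kappa{\gamma_*}\Big\}+\frac{b\kappa}\sigma\Big),\qquad p_{\mathcal B}\le\frac{8\tau\kappa}\sigma .$$

*(ii) Suppose $\kappa\le\sigma/(2304\tau^2)$. For every $b\le\infty$, JFSQ is stable and satisfies*
$$\mathrm{Gap}\le C_\tau\Big(\min\Big\{\sqrt\kappa,\frac\kappa{\gamma_*}\Big\}+\frac{\kappa}\sigma\Big),\qquad \frac{\mathbb EY_M}N\le\frac{C_\tau\kappa}\sigma .$$

### 3.2 Asymptotic Optimality

Consider a sequence of systems in which all parameters may depend on $N$. Following [1], call a policy *asymptotically optimal* if $p_{\mathcal B}\to0$ and its mean response time is $C^*/\lambda+o(1)$.

**Corollary 1.** *Suppose that $\tau$ is bounded, $\rho$ is bounded away from zero, and $\kappa=o(1-\rho)$. Then JFSQ with arbitrary buffers, finite or infinite, is asymptotically optimal. So is JFIQ with bounded buffers.*

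For the converse, let $\bar d=\sum_\ell\lambda_\ell\deg(\ell)/\lambda_\Sigma$ be the traffic-weighted degree. For equal port rates, it is the average port degree.

**Proposition 1.** *On any graph, every lossless policy satisfies*
$$\mathrm{Gap}\ge\frac\lambda\tau\Big(1-\sqrt{\bar d\,(1-\rho)/\rho}\Big).$$
*If $K\ge2$ and $\chi=\tau\mu_K/(\mu_{K-1}-\mu_K)$, it also satisfies*
$$\mathrm{Gap}\ge\min\Big\{\frac{c_{K-1}}{2(\chi+\tau)},\ \frac{c_{K-1}^2}{4\chi\lambda\bar d}\Big\}.$$

The proof is in Appendix A. By (2), for bounded $\tau$, a lossless policy can be asymptotically optimal only if $\bar d\ge(1-o(1))\rho/(1-\rho)$.

### 3.3 Random Graph Models

Fix an integer $2\le d\le N$. In the random graph $G_d$, each port $\ell$ independently chooses a uniformly random set of $\min\{N,d\lceil\lambda_\ell/\lambda\rceil\}$ servers as its neighbors.

**Theorem 3.** *For arbitrary port rates, $G_d$ has at most $d(N+L)$ edges, and $\kappa\le14/d$ with probability at least $1-1/N$.*

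**Remark 2.** The condition on $\kappa$ in Corollary 1 therefore holds with high probability when $d(1-\rho)\to\infty$. At a fixed generic load, JFSQ reaches accuracy $\epsilon\ge1/N$, up to a constant factor, with $O((N+L)/\epsilon)$ edges for every buffer size. The corresponding counts in [1] are $O((N+L)b^5/\epsilon^2)$ and, for equal port rates, $O((N+L)b^3\epsilon^{-1}\ln(b/\epsilon))$. For $L\ge N$ equal ports and $K\ge2$, Proposition 1 shows that our count has the optimal order among lossless policies.

Our last result identifies the constant. Define
$$\Gamma=\sum_{k=1}^{K-1}\frac{\mu_k-\mu_{k+1}}{\mu_K}\,\ln\frac{\lambda}{\lambda-c_k}.$$

**Theorem 4.** *Fix the service rates, the proportions of the server types, and a generic load. Suppose $\lambda_\ell\le\lambda$ for every port. Let $d\to\infty$ and $d/N\to0$. Then the following limits hold in probability over $G_d$.*

*(i) Under JFSQ with arbitrary buffers, and under JFIQ with bounded buffers, $d\cdot\mathrm{Gap}\to\Gamma$ and $d\cdot p_{\mathcal B}\to0$.*

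*(ii) The infimum of $d\cdot\mathrm{Gap}$ over all lossless policies also tends to $\Gamma$.*

In this setting, both policies have mean response time $C^*/\lambda+(\Gamma+o(1))/(\lambda d)$. A lossless policy that knows the graph, all rates and all queue lengths can gain only $o(1/d)$.

## 4 Proof of the Upper Bounds and Optimality Results

### 4.1 Proof Sketch

The gap has three sources: idle fast servers, busy slow servers and waiting jobs. The first is controlled by the drift of $X_{K-1}$.

For the other two, fix $k\ge K$. When few servers of $\mathcal R_k$ are idle, the number of jobs in $\mathcal R_k$ has negative drift. When many are idle, almost no arrival has to wait. Our Lyapunov function follows the number of jobs in the first region and the number of waiting jobs in the second, with a transition of width $m$. One choice of $m$ bounds the overflow, and another bounds the tail of the number of waiting jobs.

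The buffer size enters the waiting bound only through $Y_k\le bW_k$. For JFSQ, we replace this inequality by a state-space collapse estimate.

### 4.2 Decomposition of the Gap

**Lemma 1.** *For JFSQ, JFIQ and every lossless policy,*
$$N\,\mathrm{Gap}=\mathbb EY_M+\sum_{k<K}\frac{\mu_k-\mu_{k+1}}{\mu_K}\mathbb EX_k+\sum_{r\notin\mathcal R_K}\Big(1-\frac{\mu(r)}{\mu_K}\Big)\mathbb P(Q_r\ge1)-\frac{\lambda_\Sigma p_{\mathcal B}}{\mu_K}.\tag{4}$$
*The sum over $r\notin\mathcal R_K$ lies between $0$ and $\mathbb EF_K$. In particular,*
$$N\,\mathrm{Gap}\le\mathbb EY_M+\tau\,\mathbb EX_{K-1}+\mathbb EF_K.\tag{5}$$

*Proof.* Let $\pi_r=\mathbb P(Q_r\ge1)$. Flow conservation gives $\sum_r\mu(r)\pi_r=\lambda_\Sigma(1-p_{\mathcal B})$. Hence
$$\sum_r\pi_r=\sum_r\Big(1-\frac{\mu(r)}{\mu_K}\Big)\pi_r+\frac{\lambda_\Sigma(1-p_{\mathcal B})}{\mu_K},\qquad NC^*=\sum_{r\in\mathcal R_{K-1}}\Big(1-\frac{\mu(r)}{\mu_K}\Big)+\frac{\lambda_\Sigma}{\mu_K}.$$
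Subtract, and write $\mu_j-\mu_K=\sum_{k=j}^{K-1}(\mu_k-\mu_{k+1})$ for $j<K$. This gives (4). The remaining claims follow from
$$\sum_{r\notin\mathcal R_K}\pi_r\le\sum_{r\notin\mathcal R_K}\mu(r)\pi_r\le\mathbb EF_K.\tag{6}$$
∎

### 4.3 Bound for the First $K-1$ Types of Servers

In this subsection and the next, the policy is JFSQ or JFIQ.

**Lemma 2.** *For $k<K$ and real $x\ge0$,*
$$\mathbb E\Big[(X_k-x)^+\big(N(\lambda-c_k)+X_k-D(I_k)\big)\Big]\le\tau N .$$

*Proof.* Let $f(n)=\sum_{j=1}^n(j-x)^+$. Then
$$\mathcal Gf(X_k)\le(X_k-x)^+\big(U_k-\lambda_\Sigma+D(I_k)\big)+U_k .$$
Use $U_k\le Nc_k-X_k\le\tau N$ and take expectations. ∎

### 4.4 Bounds for Overflow and Waiting Jobs

Fix $k\ge K$, put $\Delta=N(c_k-\lambda)$, and drop the subscript $k$ from $I,X,Y,W,U,F$. Let $x_1,x_2\ge0$ be integers with
$$(\mu_1-\mu_K)x_1+\mu_Kx_2\le2\Delta/3 .$$
Let $D_0\ge0$ be an upper bound on $D(J)$ for all $J\subseteq\mathcal R_{K-1}$ with $|J|>x_1$ and all $J\subseteq\mathcal R_k$ with $|J|>x_2$. Define
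$$H=D_0+\frac{6\tau^2N}{\Delta},\qquad \xi=\max\{0,\ X_{K-1}-x_1,\ X-x_2\}.$$

The integer $\xi$ has unit jumps and increases at rate at most $U$. Write $\lambda_\Sigma-\hat D$ for the rate at which it decreases. We claim that $\hat D\le D_0$ whenever $\xi>0$.

- If $X_{K-1}>x_1$, every arrival adjacent to $I_{K-1}$ lowers both $X_{K-1}$ and $X$, and hence lowers $\xi$.
- Otherwise $X>x_2$, and every arrival adjacent to $I$ lowers $\xi$.

This proves the claim. In the special case $x_1=x_2$, we have $\xi=(X-x_2)^+$, and $\hat D=D(I)$ whenever $\xi>0$.

For real $m>0$, define
$$u=\min\{1,\xi/m\},\qquad V=Y-X+\sum_{j=1}^{\xi}\min\{1,j/m\}.$$
The sum lies in $[\xi-m,\xi]$, and $X-x_2\le\xi\le X$. Therefore
$$Y-x_2-m\le V\le Y.\tag{7}$$
Since $\xi$ moves only when $X$ moves in the same direction, the jumps of $V$ have size at most one.

**Lemma 3.** *For every $m>0$,*
$$\mathcal GV\le-F+(1-u)(\mu(I)-\Delta)+u(\hat D-W)+U/m,\tag{8}$$
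$$\mathcal GV\le-F-(1-u)\Delta/3+\tau m\,u(1-u)+u(\hat D-W)+U/m.\tag{9}$$
*For $m=\Delta/(6\tau)$,*
$$\mathbb EF+\mathbb E[uW]+\frac\Delta6\,\mathbb E[1-u]\le\mathbb E[u\hat D]+\frac{6\tau\lambda_\Sigma}\Delta\le H.\tag{10}$$
*For the same $m$, if $x_1=x_2$, then*
$$\mathbb ED(I)\le\Big(1+\frac{6\lambda_\Sigma}\Delta\Big)\Big(\mathbb E[uD(I)]+\frac{6\tau\lambda_\Sigma}\Delta\Big).\tag{11}$$

*Proof.* The quantity $Y-X$ is the number of jobs in $\mathcal R_k$ minus $|\mathcal R_k|$. Its drift is therefore $\mu(I)-\Delta-F$. The drift of the sum in $V$ is at most
$$U(u+1/m)-(\lambda_\Sigma-\hat D)u=u\big(\Delta-\mu(I)-W+\hat D\big)+U/m .$$
Adding the two gives (8). Next,
$$\mu(I)\le\mu_KX+(\mu_1-\mu_K)X_{K-1}\le2\Delta/3+\tau\xi ,$$
and $(1-u)\xi=mu(1-u)$. This gives (9).

For $m=\Delta/(6\tau)$, the third term in (9) is at most $(1-u)\Delta/6$. Taking expectations and using $\mathbb EU\le\lambda_\Sigma\le\tau N$ gives (10). Finally, (11) follows from (10) and $D(I)\le uD(I)+\lambda_\Sigma(1-u)$. ∎

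**Lemma 4.** *Let $w=H+\Delta/3$. Suppose that a constant $A\ge1$ and an integrable function $Z\ge0$ of the state satisfy $Y\le AW+Z$ whenever $W\le w$. Then*
$$\mathbb EY\le10AH+(3+6H/\Delta)\,\mathbb EZ .$$
*In particular, $\mathbb EY\le10bH$ for finite $b$.*

*Proof.* Take $m=6\tau N/\Delta$. Then $U/m\le\Delta/6$ and $D_0+\tau m=H$, so (9) gives
$$\mathcal GV\le-\Delta/6+u(w-W).$$
Apply the generator to $\frac12((V-Aw)^+)^2$. The jumps of $V$ have size at most one and total rate at most $2\tau N$. Hence
$$0\le\mathbb E\big[(V-Aw)^+\,\mathcal GV\big]+\tau N .$$
When $W>w$, the term $u(w-W)$ is nonpositive. When $W\le w$, it is at most $w$, and $(V-Aw)^+\le Z$ by (7). It follows that
$$\mathbb E(V-Aw)^+\le\frac6\Delta\big(\tau N+w\,\mathbb EZ\big)\le H+(2+6H/\Delta)\,\mathbb EZ.\tag{12}$$

Since $x_2+m\le2\Delta/3+H\le2w$, (7) gives $Y\le(V-Aw)^++3Aw$. Use this when $W>w$, and use the hypothesis otherwise. In every state,
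$$Y\le(V-Aw)^++Z+3A\min\{W,w\}.\tag{13}$$

A minimum is at most any convex combination of its arguments, so (10) implies $\mathbb E\min\{W,\Delta/6\}\le H$. Thus
$$\mathbb E\min\{W,w\}\le H+2\,\mathbb E\min\{W,\Delta/6\}\le3H .$$
Combining this with (12) and (13) proves the first claim. For the second, take $A=b$ and $Z=0$. ∎

### 4.5 State Space Collapse for JFSQ

The next two lemmas concern JFSQ with any $b\le\infty$, and assume $\kappa\le\sigma/(4\tau^2)$. Their proofs, given in Appendix B, do not use Lemmas 1–4.

**Lemma 5.** *The system is stable, its stationary queue lengths have a finite exponential moment, and*
$$\mathbb EY_M\le\frac{2\tau}\sigma\,\mathbb ED(I_M).$$

**Lemma 6.** *Let $T=\sum_rQ_r$ and $Z_0=\sum_r(Q_r-2-2T/N)^+$. Then*
$$\mathbb EZ_0\le6\tau\kappa N+6\sigma\,\mathbb EY_M .$$
*Moreover, $Y_M\le6W_M+2Z_0$ whenever $W_M\le N/4$.*

### 4.6 Completing the Proofs

*Proof of Theorem 1.* Apply Lemma 2 with $k=K-1$ and $x=N(p_1+\tilde d)$. When $X_{K-1}>x$, Assumption 1 gives $D(I_{K-1})\le N\tilde d\le x$. Hence
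$$\gamma N\,\mathbb E(X_{K-1}-x)^++\mathbb E\big[((X_{K-1}-x)^+)^2\big]\le\tau N ,$$
and so $\mathbb EX_{K-1}\le x+\min\{\tau/\gamma,\sqrt{\tau N}\}$.

Now use Section 4.4 with $k=K$, $x_j=\lceil Np_j\rceil-1$ and $D_0=N\tilde d$. Then $H=N\tilde d+6\tau^2/\delta$. By (10),
$$\lambda_\Sigma p_{\mathcal B}\le\mathbb EF_K\le N\tilde d+\frac{6\tau\lambda_\Sigma}{\delta N}\le H ,$$
which proves the blocking bound. By (6), $\mathbb EY_M\le\mathbb EY_K+(b-1)\mathbb EF_K$. Lemma 4 then gives $\mathbb EY_M+\mathbb EF_K\le11bH$. Substituting in (5) completes the proof. ∎

*Proof of Theorem 2.* In case (ii), stability follows from Lemma 5. We bound the three terms in (5), using $\kappa N\ge1$ and $|I|D(I)\le\tau\kappa N^2$.

**Idle fast servers.** This term vanishes if $K=1$. Otherwise $\gamma\ge\gamma_*$, and Lemma 2 with $x=0$ gives
$$\gamma N\,\mathbb EX_{K-1}+\mathbb EX_{K-1}^2\le2\tau\kappa N^2 .$$
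Hence $\mathbb EX_{K-1}\le N\min\{2\tau\kappa/\gamma_*,\sqrt{2\tau\kappa}\}$.

**Overflow.** Use (8) with $k=K$ and $x_1=x_2=0$. If $u<1$, then $\mu(I_K)\le\tau m$. Also $u\hat D\le X_KD(I_K)/m$. Therefore
$$\mathbb EF_K\le(\tau m-\delta N)^++2\tau\kappa N^2/m .$$
Taking $m=\delta N/\tau$ or $m=N\sqrt\kappa$ gives $\mathbb EF_K\le N\min\{2\tau^2\kappa/\gamma_*,\,3\tau\sqrt\kappa\}$.

**Waiting jobs.** Use Section 4.4 with $k=M$, $\Delta=\sigma N$ and $x_1=x_2=\lfloor2\sigma N/(3\tau)\rfloor$. By (3), we may take $D_0=2\tau\kappa\lambda_\Sigma/\sigma$. Then
$$H\le H_0:=8\tau^2\kappa N/\sigma .$$
Inequality (10) gives $p_{\mathcal B}=\mathbb EF_M/\lambda_\Sigma\le8\tau\kappa/\sigma$. Lemma 4 gives $\mathbb EY_M\le10bH_0$ for finite $b$. This proves (i).

For (ii), it remains to bound $\mathbb EY_M$ by a multiple of $H_0$ that depends only on $\tau$. If $\sigma\ge1/144$, this follows from Lemma 5, (10) and (11), which give
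$$\mathbb EY_M\le\frac{2\tau}\sigma\Big(1+\frac{6\tau}\sigma\Big)H_0 .$$

Suppose $\sigma<1/144$. The hypothesis on $\kappa$ gives $H_0\le N/288$, so $w\le N/4$. By Lemma 6, we may apply Lemma 4 with $A=6$ and $Z=2Z_0$. Using $\tau\kappa N\le H_0$ and $\tau\kappa\le\sigma$, we obtain
$$\begin{aligned}\mathbb EY_M&\le60H_0+\Big(3+\frac{6H_0}{\sigma N}\Big)\big(12\tau\kappa N+12\sigma\,\mathbb EY_M\big)\\&\le168H_0+\Big(36\sigma+\frac{72H_0}N\Big)\mathbb EY_M .\end{aligned}$$
The last coefficient is at most $1/2$, so $\mathbb EY_M\le336H_0$. ∎

*Proof of Corollary 1.* We have $\kappa\to0$ and $\kappa/\sigma\to0$. Theorem 2 gives $p_{\mathcal B}\to0$ and $\limsup\mathrm{Gap}\le0$, while (4) gives $\mathrm{Gap}\ge-\tau p_{\mathcal B}$. The result follows from (2), since $C^*\le1$ and $\lambda\ge\rho$. ∎

## 5 Proof of the Random Graph Results

**Proof Sketch.** A weighted Chernoff bound, summed over all server sets, gives Theorem 3. For Theorem 4, a set of $sN/d$ idle fast servers is visible to a fraction of about $1-e^{-s}$ of the traffic. Balancing this fraction against $c_k/\lambda$ produces the logarithms in $\Gamma$. The harder step is to show that overflow and waiting are $o(N/d)$, because expansion alone gives only $O(N/d)$.

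Write $h(x)=x\ln\frac1x+(1-x)\ln\frac1{1-x}$.

**Lemma 7.** *Let $v_\ell=\lambda_\ell/\lambda$ and $t,y>0$. If $\mathcal E_\ell$ are independent events with $\mathbb P(\mathcal E_\ell)\le e^{-2t\lceil v_\ell\rceil}$, then*
$$\mathbb P\Big(\sum_\ell\lambda_\ell\mathbf 1_{\mathcal E_\ell}\ge\lambda_\Sigma\Big(e^{-t}+\frac y{Nt}\Big)\Big)\le e^{-y}.$$

*Proof.* Since $e^z-1\le ze^z$,
$$\mathbb E\exp(tv_\ell\mathbf 1_{\mathcal E_\ell})\le1+tv_\ell e^{tv_\ell-2t\lceil v_\ell\rceil}\le\exp(tv_\ell e^{-t}).$$
Multiply over $\ell$, use $\sum_\ell v_\ell=N$, and apply Markov's inequality. ∎

### 5.1 Proof of Theorem 3

The edge count follows from $\sum_\ell\lceil v_\ell\rceil\le N+L$. Condition (3) is trivial for $I=\emptyset$ and $I=\mathcal R$.

Let $|I|=j=xN$ with $0<x<1$. Port $\ell$ misses $I$ with probability at most $(1-x)^{d\lceil v_\ell\rceil}$. Apply Lemma 7 with
$$t=\frac d2\ln\frac1{1-x},\qquad y=3\ln\binom Nj\le3Nh(x).$$
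The total failure probability over all such $I$ is at most $\sum_{j=1}^{N-1}\binom Nj^{-2}\le1/N$. Outside the failure event,
$$\frac{x}{1-x}\cdot\frac{D(I)}{\lambda_\Sigma}\le x(1-x)^{d/2-1}+\frac6d\left(\frac{x\ln\frac1x}{1-x}\cdot\frac{x}{\ln\frac1{1-x}}+x\right).$$
The first term is at most $2/d$. Each of the two fractions in the parentheses is at most one. The right side is therefore at most $14/d$. ∎

### 5.2 Proof of Theorem 4

Every port now has degree $d$. Implied constants may depend on the fixed parameters. Put $\theta=\delta/(3\tau)$. The following lemma is proved in Appendix C.

**Lemma 8.** *There is a deterministic sequence $\eta_N\to0$ such that, with probability tending to one, $G_d$ has all of the following properties.*

*(a) $\kappa\le14/d$.*

*(b) $|D(I)/\lambda_\Sigma-e^{-d|I|/N}|\le\eta_N$ for every $I\subseteq\mathcal R$.*

*(c) If $|I|\ge2\theta N$, the ports with fewer than $\theta d$ neighbors in $I$ have total rate at most $2\lambda_\Sigma/(\theta^2d)$.*

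*(d) $\sum_r(\Lambda_r-2\lambda d)^+\le N\sqrt d$.*

Call this event $\mathcal A$. On $\mathcal A$, Lemma 5 applies for all large $N$.

**Lemma 9.** *For the policies in Theorem 4(i), $d\,\mathbb ED(I_K)/N\to0$ in probability.*

*Proof.* Fix a graph in $\mathcal A$. Use Section 4.4 with $k=K$, $x_1=x_2=\lfloor2\theta N\rfloor$ and $m=\Delta/(6\tau)$. By (a), we may take $D_0=O(N/d)$, so $uD(I_K)=O(N/d)$ in every state. From (10), (11) and (1),
$$\mathbb P(u=0)=O(1/d),\qquad \mathbb EW_K=O(N/d).\tag{14}$$
By (11) and $N/d\to\infty$, it suffices to show that $d\,\mathbb E[uD(I_K)]/N\to0$ in probability.

**Arrival rates at idle servers.** Let $\mathcal T$ be the set of type-$K$ servers, and let $\nu=2\lambda/\theta$. Consider a port with at least $\theta d$ neighbors in $I_K$. If it has a neighbor in $I_{K-1}$, it sends nothing to $\mathcal T$. Otherwise, it spreads its jobs uniformly over at least $\theta d$ idle servers of $\mathcal T$.

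When $u>0$, we have $X_K>2\theta N$. Properties (c) and (d) then give
$$\sum_{r\in\mathcal T\cap I_K}(a_r-\nu)^+\le\sum_r\frac{(\Lambda_r-2\lambda d)^+}{\theta d}+\frac{2\lambda_\Sigma}{\theta^2d}=O(N/\sqrt d).\tag{15}$$
When $u=0$, the left side is at most $\lambda_\Sigma$. By (14), its expectation is $O(N/\sqrt d)$.

**A random set independent of the graph.** Generate the service completions at each $r\in\mathcal T$ by a Poisson clock of rate $\mu_K$, which also rings when $r$ is idle. We maintain a set $\Xi\subseteq\mathcal T$ of marked servers, without affecting the queues.

- A server becomes marked whenever its clock rings.
- A busy marked server loses its mark at rate $\nu$.
- An idle marked server loses its mark with probability $\min\{1,\nu/a_r\}$ when it receives a job. It also loses its mark spontaneously at rate $(\nu-a_r)^+$.

In every state, each absent mark appears at rate $\mu_K$ and each present mark disappears at rate $\nu$. No two marks change together. The marks are therefore independent two-state chains.

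The joint chain has a stationary law, because the queues are positive recurrent and the marks have finitely many states. Under this law, $\Xi$ contains each server of $\mathcal T$ independently with probability $\mu_K/(\mu_K+\nu)$, whatever the graph is.

Let $B=\Xi\setminus I_K$ be the set of busy marked servers. It grows in only two ways. An idle marked server may receive a job and keep its mark, which happens at rate $(a_r-\nu)^+$. Or a clock may ring at a server with at least two jobs, which happens at total rate at most $W_K$. The set shrinks at rate at least $\nu|B|$. Hence (14) and (15) give, uniformly on $\mathcal A$,
$$\mathbb E|B|=O(N/\sqrt d).\tag{16}$$

**Averaging over the graph.** Draw $G_d$, and then draw $(Q,\Xi)$ from the stationary law above. Outside $\mathcal A$, draw only $\Xi$, from the same product law. The conditional law of $\Xi$ does not depend on the graph, so $\Xi$ and $G_d$ are independent. Also, $|\Xi|/N$ tends in probability to a constant $2q>0$.

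Fix $0<\varepsilon<q/2$, and condition on a value of $\Xi$ with $|\Xi|\ge3qN/2$. There are at most $e^{Nh(\varepsilon)}$ sets $J\subseteq\Xi$ with $|\Xi\setminus J|\le\varepsilon N$. Each has at least $qN$ elements, so a port misses it with probability at most $e^{-qd}$. Apply Lemma 7 with $t=qd/2$ and $y=2Nh(\varepsilon)$. With probability at least $1-e^{-Nh(\varepsilon)}$, all these sets satisfy
$$\frac{D(J)}{\lambda_\Sigma}\le e^{-qd/2}+\frac{4h(\varepsilon)}{qd}.$$

By (16), $J=\Xi\cap I_K$ is one of these sets with probability tending to one. Moreover, $D(I_K)\le D(J)$. Since $h(\varepsilon)\to0$ as $\varepsilon\to0$, we conclude that $dD(I_K)/N\to0$ in probability under the joint law.

The variable $d\,uD(I_K)/N$ is uniformly bounded on $\mathcal A$, so its joint expectation on $\mathcal A$ tends to zero. By Markov's inequality, its conditional expectation given the graph tends to zero in probability. ∎

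**Completing the proof.** For $1\le k<K$, put $s_k=\ln\frac\lambda{\lambda-c_k}$.

We first derive an inequality that holds on $\mathcal A$ for every policy under consideration. The count $X_k$ decreases at rate at most $\lambda_\Sigma-D(I_k)$. It increases at rate $U_k\ge Nc_k-\tau X_k-\tau Y_M$. Balance these rates, and use (b) and Jensen's inequality, to get
$$\exp\Big(-\frac{d\,\mathbb EX_k}N\Big)\le e^{-s_k}+\eta_N+\frac{\tau(\mathbb EX_k+\mathbb EY_M)}{\lambda_\Sigma}.\tag{17}$$

For (i), all estimates are in probability. Lemma 9 gives
$$\lambda_\Sigma p_{\mathcal B}\le\mathbb EF_K\le\mathbb ED(I_K)=o(N/d).$$
Since $D(I_M)\le D(I_K)$, we also have $\mathbb EY_M=o(N/d)$. For JFSQ this follows from Lemma 5. For JFIQ it follows from $Y_M\le bW_M$ and (1).

Fix $\varepsilon>0$ and let $x=(s_k+\varepsilon)N/d$. When $X_k>x$, property (b) gives
$$D(I_k)\le N(\lambda-c_k)e^{-\varepsilon}+o(N).$$
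Lemma 2 then yields $\mathbb E(X_k-x)^+=O_\varepsilon(1)$. Since $N/d\to\infty$ and $\varepsilon$ is arbitrary, $d\,\mathbb EX_k/N\le s_k+o(1)$. Inequality (17) gives the matching lower bound. Substituting in (4) proves (i).

For (ii), consider a graph in $\mathcal A$ and a lossless policy with $\mathrm{Gap}\le\Gamma/d$. All terms in (4) are nonnegative. Hence $\mathbb EY_M$ and $\mathbb EX_k$ for $k<K$ are $O(N/d)$, uniformly over such policies. By (17), $d\,\mathbb EX_k/N\ge s_k-o(1)$, and (4) gives $d\cdot\mathrm{Gap}\ge\Gamma-o(1)$. Every other lossless policy satisfies this bound trivially. Finally, JFSQ with $b=\infty$ is lossless on $\mathcal A$ for large $N$, and it attains the bound by (i). ∎

## 6 Conclusion

We sharpened the finite-system bound of Weng, Zhou and Srikant for JFSQ and JFIQ. For bounded speed ratios and non-vanishing loads, JFSQ is asymptotically optimal with any buffer size whenever $\kappa=o(1-\rho)$. Random graphs meet this condition once $d(1-\rho)\to\infty$, and lossless policies need traffic-weighted degree of order at least $1/(1-\rho)$. In the fixed-load setting of Theorem 4, JFSQ also attains the best possible $1/d$ correction. Our bounds for JFIQ still depend on the buffer size, and the exact correction in heavy traffic remains open.

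## A Proof of Proposition 1

Let $f_r=\mu(r)\mathbb P(Q_r=1)$. This is the rate at which server $r$ becomes idle, and hence also the rate at which it receives a job while idle. Thus $f_r\le\mu(r)$ and $f_r\le\Lambda_r\mathbb P(Q_r=0)$, so
$$f_r^2\le\Lambda_r\,\mu(r)\,\mathbb P(Q_r=0).$$
Since $\sum_r\Lambda_r=\lambda_\Sigma\bar d$, the Cauchy–Schwarz inequality gives
$$Nc_k-\mathbb E\mu(I_k)-\tau\,\mathbb EY_M\le\mathbb EU_k=\sum_{r\in\mathcal R_k}f_r\le\sqrt{\lambda_\Sigma\bar d\;\mathbb E\mu(I_k)}.\tag{18}$$

By (4), $\mathbb EY_M\le N\,\mathrm{Gap}$. For $k=M$, flow conservation gives $\mathbb E\mu(I_M)=\sigma N$. Then (18) gives $\lambda-\tau\,\mathrm{Gap}\le\sqrt{\lambda\bar d\sigma}$. Since $\sigma/\lambda=(1-\rho)/\rho$, the first claim follows.

For $k=K-1$, (4) gives $\mathbb E\mu(I_{K-1})\le\tau\,\mathbb EX_{K-1}\le\chi N\,\mathrm{Gap}$. Hence
$$c_{K-1}\le(\chi+\tau)\,\mathrm{Gap}+\sqrt{\chi\lambda\bar d\;\mathrm{Gap}} .$$
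One of the two terms on the right is at least $c_{K-1}/2$, which gives the second claim. ∎

## B Proof of Lemmas in Section 4

Write $\lambda[S]=D(\mathcal R\setminus S)$ for the total rate of the ports whose neighbors all lie in $S$. By (3),
$$\lambda[S]\le\frac{\kappa\lambda_\Sigma|S|}{N-|S|}\qquad(S\ne\mathcal R).\tag{19}$$
Under JFSQ, a job joins $S_i$ only if all neighbors of its port lie in $S_i$. Hence, for every nondecreasing $f\ge0$ on $\{0,1,\dots\}$, with $f(-1)=0$,
$$\sum_ra_rf(Q_r)\le\sum_{i\ge0}\big(f(i)-f(i-1)\big)\lambda[S_i].\tag{20}$$

### B.1 Proof of Lemma 5

Let $\eta=\sigma/(2\tau)<1/2$. We claim that
$$\lambda[S]\le(1-\eta)\mu(S)\qquad\text{for every }S\subseteq\mathcal R.\tag{21}$$
If $N-|S|\le\eta N$, then $\mu(S)\ge\lambda_\Sigma+\sigma N/2\ge\lambda[S]+\eta\mu(S)$. Otherwise, (19) gives $\lambda[S]\le\kappa\tau|S|/\eta\le\mu(S)/2$. This proves (21).

Choose $1<z<1/(1-\eta)$, and let $\Psi=\sum_rz^{Q_r}$. By (20) and (21),
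$$\mathcal G\Psi\le(z-1)\Big[\Big(1-\eta-\frac1z\Big)\sum_r\mu(r)z^{Q_r}+\tau N\Big].$$
The coefficient of the sum is negative, and the empty state is reachable from every state. The Foster–Lyapunov criterion therefore gives a unique stationary law, with $\mathbb E\Psi<\infty$.

For $i\ge1$, setting the mean drift of $\sum_r(Q_r-i)^+$ to zero gives $\mathbb E\mu(S_{i+1})\le\mathbb E\lambda[S_i]$. Thus $\mathbb E\mu(S_2)\le\mathbb ED(I_M)$, and $\mathbb E\mu(S_{i+1})\le(1-\eta)\mathbb E\mu(S_i)$ by (21). Summing,
$$\mathbb EY_M\le\sum_{i\ge2}\mathbb E\mu(S_i)\le\mathbb ED(I_M)/\eta .$$
∎

### B.2 Proof of Lemma 6

Define
$$z_r=Q_r-1-2T/N,\qquad \Phi=\frac12\sum_r(z_r^+)^2,\qquad P=\sum_rz_r^+ .$$
Note that $P\le Y_M$. We split each transition into two steps.

An accepted arrival at $r$ first raises $z_r$ by one, which increases $\Phi$ by at most $(z_r+1)^+$. It then lowers every coordinate by $2/N$, which changes $\Phi$ by at most $-2P/N+2/N$.

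A departure from $r$ first lowers $z_r$ by one, which decreases $\Phi$ by at least $(z_r-1)^+$. It then raises every coordinate by $2/N$, which increases $\Phi$ by at most $2P/N+2/N$.

Summing over all transitions,
$$\mathcal G\Phi\le\sum_ra_r(Q_r-2T/N)^+-Z_0+\frac{2P}N\Big(\mu(S_1)-\sum_ra_r\Big)+4\tau.\tag{22}$$

If $i>2T/N$, then $|S_i|\le N/2$, and (19) gives $\lambda[S_i]\le2\tau\kappa|S_i|$. By (20), the first term of (22) is therefore at most
$$2\tau\kappa T\le2\tau\kappa N+2\sigma Y_M ,$$
where we used $T\le N+Y_M$ and $\tau\kappa\le\sigma$.

The third term vanishes if $P=0$. If $P>0$, then $b>2T/N$. The loss rate is then $\lambda[S_b]\le\tau\kappa N\le\sigma N$, and it is zero if $b=\infty$. Since $\mu(S_1)-\lambda_\Sigma\le\sigma N$, the third term is at most $4\sigma Y_M$.

Taking expectations in (22) and using $\kappa N\ge1$ proves the first claim.

For the second claim, suppose $W_M\le N/4$. Then $|S_2|\le W_M\le N/4$, and
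$$Z_0\ge\sum_{r\in S_2}(Q_r-2-2T/N)\ge Y_M-|S_2|\,(3+2Y_M/N)\ge Y_M/2-3W_M .$$
∎

## C Proof of Lemma 8

In this appendix, probabilities and expectations refer to the random graph. Property (a) is Theorem 3.

For (b), first let $|I|=j\le\lceil N/\sqrt d\rceil$. A port misses $I$ with probability
$$\prod_{i=0}^{d-1}\Big(1-\frac j{N-i}\Big)=e^{-(1+o(1))dj/N}=e^{-dj/N}+o(1),$$
uniformly in $j$. Since $\sum_\ell\lambda_\ell^2\le\lambda_\Sigma^2/N$, Hoeffding's inequality [19] gives
$$\mathbb P\big(|D(I)-\mathbb ED(I)|\ge\varepsilon\lambda_\Sigma\big)\le2e^{-2\varepsilon^2N}.$$
There are only $e^{o(N)}$ such sets, so a union bound applies for each fixed $\varepsilon$. For larger sets, both $D(I)/\lambda_\Sigma$ and $e^{-d|I|/N}$ are then uniformly small, by monotonicity. The supremum in (b) thus tends to zero in probability, which provides the sequence $\eta_N$.

For (c), let $|I|\ge2\theta N$. By Hoeffding's inequality for sampling without replacement [19], a port has fewer than $\theta d$ neighbors in $I$ with probability at most $e^{-2\theta^2d}$. Apply Lemma 7 with $t=\theta^2d$ and $y=N$, and use $e^{-t}\le1/t$. A union bound over all $I$ gives failure probability at most $(2/e)^N$.

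For (d), each $\Lambda_r$ has mean $\lambda d$ and variance at most $\sum_\ell\lambda_\ell^2d/N\le\lambda^2d$. Hence
$$\mathbb E(\Lambda_r-2\lambda d)^+\le\frac{\operatorname{Var}\Lambda_r}{\lambda d}\le\lambda .$$
By Markov's inequality, (d) fails with probability at most $\lambda/\sqrt d$. ∎
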